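\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Sharp Bounds for Tropical Polynomial Division:\\
Size of the Quotient, Algorithms and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kordonis and Maragos proved that the division of tropical polynomials with real coefficients has a unique quotient and a unique remainder. This paper determines how large the quotient can be. Let the dividend have $m$ terms and the divisor $k\ge2$ terms. For every fixed number $n$ of variables, we show that the maximum number of terms of the quotient is $\Theta(m^{s\min(k,s)})$, where $s=\lceil n/2\rceil$. We also determine the logarithm of this maximum up to an absolute constant factor, simultaneously for all $n,m,k$. In unrestricted dimension the maximum is $2^{\Theta(m\min(k,m))}$. In contrast, at most $m$ terms of the quotient are needed in the division identity, and these terms and the remainder can be found in polynomial time in any dimension. Finally, verifying a proposed quotient is coNP-complete and counting the terms of the quotient is \#P-hard, even when the divisor is a single ReLU.
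\end{abstract}

\section{Introduction}

A tropical polynomial is a maximum of finitely many affine functions. Such functions are the polynomials of the max-plus semiring, and their arithmetic mirrors operations on convex polyhedra \cite{MS}. The number of terms of a tropical polynomial measures both its geometric complexity and the cost of storing it. The subject of this paper is the behavior of this number under division.

Tropical polynomials are used in machine learning to describe networks with piecewise linear activations \cite{ZNL,MCT}. Sharp bounds on the number of terms of a tropical product, and hence on the linear regions of a maxout layer, appear in \cite{MRZ}. Small representations of tropical rational functions are studied in \cite{TW}. For division, Grigoriev \cite{Gri} gave a polynomial-time test of exact divisibility, and Smyrnis and Maragos \cite{SM} introduced a division with remainder, with integer slopes, in order to simplify networks. The work closest to ours is that of Kordonis and Maragos \cite{KM}. They allow real coefficients, prove existence and uniqueness of the quotient and the remainder, and identify the quotient of $p$ by $d$ with the convex bi-conjugate of $p-d$. They show that the quotient has finitely many terms but give no bound on their number. Their exact algorithm uses polyhedral conversions of exponential cost, and it obtains the remainder from the quotient.

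In polyhedral language the quotient is a Minkowski difference \cite{Sch}. The extremal face numbers of Minkowski sums are well understood (e.g., \cite{KT,MRZ}), but we know of no matching bounds for differences in terms of the vertex numbers of the operands. The related operation of taking the convex hull of a union of polytopes is studied in \cite{CDF,QL}. Tiwary \cite{Tiw} proved that it is NP-hard to compute the vertices of the intersection of two polytopes given by their vertices.

\textit{Contribution:} Our main result, Theorem \ref{main}, strengthens the existence theorem of \cite{KM} to a sharp quantitative statement. It gives the exact growth exponent of the quotient for every dimension and every size of the divisor, together with an estimate that is uniform in all parameters. The upper bounds follow quickly from face counting. The main work lies in the two constructions that match them. We then describe all polynomials that can replace the quotient in the division identity, and compute the least of them, and the remainder, in polynomial time. For the full quotient we give an algorithm that is worst-case optimal in fixed dimension for a wide range of divisors. In variable dimension we rule out output-polynomial algorithms, unless $\mathrm P=\mathrm{NP}$.

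Section \ref{sec:pre} fixes the notation. Section \ref{sec:size} states the bounds on the quotient, Section \ref{sec:alg} contains the algorithms, and Section \ref{sec:hard} treats composite polynomials and hardness. All proofs are collected in the Appendix.

\section{Preliminaries and Notation}
\label{sec:pre}

We write $\vee$ for the maximum and $\|\cdot\|$ for the maximum norm. Logarithms are to base $2$. An affine function $a^Tx+b$ on $\R^n$ is identified with the vector $(a,b)\in\R^{n+1}$. A tropical polynomial is a function $p=\bigvee_{i=1}^m c_i$, where the \emph{terms} $c_i$ are affine. The empty maximum is $-\infty$.

A term is \emph{visible} in an open set $U$ if it coincides with $p$ on a nonempty open subset of $U$. The terms visible in $\R^n$ are called \emph{essential}. They occur in every representation of $p$, and their maximum is $p$. We denote their number by $|p|$.

By Farkas' lemma, the affine minorants of $p$ form the polyhedron
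\begin{equation}
M(p)=\{\alpha:\alpha\le p\}=\{c-\tau:\ c\in\conv\{c_1,\dots,c_m\},\ \tau\ge0\},
\label{Mp}
\end{equation}
where $\tau$ stands for a constant function. This is the extended Newton polytope of $p$ together with everything below it. Its vertices are the essential terms of $p$.

Dividends $p$ and divisors $d=\bigvee_{j=1}^k v_j$ are always different from $-\infty$. By \cite[Prop.~2]{KM}, there is a largest tropical polynomial $q=Q(p,d)$ with $q+d\le p$, and a least tropical polynomial $r=R(p,d)$ with
\begin{equation}
p=(q+d)\vee r .
\label{identity}
\end{equation}
They are the \emph{quotient} and the \emph{remainder}, and either may be $-\infty$. An affine function $\alpha$ satisfies $\alpha+d\le p$ exactly when $\alpha+v_j\le p$ for all $j$. Hence
\begin{equation}
M(q)=\bigcap_{j=1}^k\big(M(p)-v_j\big).
\label{Mq}
\end{equation}

We use the Upper Bound Theorem \cite{McM} in the following form. For fixed $D$, a $D$-dimensional polytope with at most $N$ vertices, or with at most $N$ facets, has $O(N^{\lfloor D/2\rfloor})$ faces.

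\section{The Size of the Quotient}
\label{sec:size}

We begin with the quantity to be estimated.

\begin{definition}
$T(n,m,k)$ is the maximum of $|Q(p,d)|$ over all tropical polynomials $p,d$ on $\R^n$ with $|p|\le m$ and $|d|\le k$.
\end{definition}

Unused variables do not change the quotient, so $T$ is nondecreasing in each argument. Division by a monomial is a subtraction, so $T(n,m,1)=m$. The next theorem covers all other divisors.

\begin{theorem}
\label{main}
Let $n\ge1$ and $m,k\ge2$.
\begin{itemize}
\item[(a)] Put $s=\lceil n/2\rceil$. There are constants $A_n,B_n>0$, depending only on $n$, such that
$$A_n\,m^{s\min(k,s)}\le T(n,m,k)\le B_n\,m^{s\min(k,s)}.$$
\item[(b)] Put $\nu=\min(n,m)$ and $\Lambda=\min(k,\nu)\,\nu\log(2m/\nu)$. Then
$$2^{-10}\Lambda\le\log T(n,m,k)\le12\Lambda .$$
In particular, $T(n,m,k)=2^{\Theta(m\min(k,m))}$ for all $n\ge m$.
\end{itemize}
Both lower bounds hold for polynomials with integer coefficients.
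\end{theorem}
\textit{Proof:} See Appendix \ref{app:main}.

\begin{example}
The exponent of $m$ in part (a) takes the following values.
\begin{center}
\begin{tabular}{c|c|c|c|c}
 & $n=1,2$ & $n=3,4$ & $n=5,6$ & $n=7,8$\\ \hline
$k=2$ & 1 & 4 & 6 & 8\\
$k=3$ & 1 & 4 & 9 & 12\\
$k\ge4$ & 1 & 4 & 9 & 16
\end{tabular}
\end{center}
In the plane the quotient has $O(m)$ terms, whatever the divisor. In three variables, division by a binomial can already produce $\Omega(m^4)$ terms.
\end{example}

\begin{remark}
The tropical product $p+d$ of two polynomials with $m$ terms has at most $m^2$ terms. By part (b), their quotient can have $2^{\Omega(m^2)}$ terms. This exceeds even the number of subsets of the $2m$ input terms.
\end{remark}

Theorem \ref{main} also has a version for polytopes. Write $P\ominus P'=\{x:x+P'\subset P\}$.

\begin{corollary}
\label{poly}
Fix $D\ge2$ and put $s=\lfloor D/2\rfloor$. Over polytopes $P,P'\subset\R^D$ with at most $m$ and at most $k$ vertices, where $k\ge2$, the maximum number of vertices of $P\ominus P'$ is $\Theta(m^{s\min(k,s)})$.
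\end{corollary}
\textit{Proof:} See Appendix \ref{app:main}.

\subsection{Upper Bounds}

Formula \eqref{Mq} gives two estimates, one for short divisors and one that does not depend on the divisor.

\begin{proposition}
\label{upper}
Suppose that $M(p)$ has dimension $D$ and $F$ nonempty faces, that $|d|\le k$, and that $q=Q(p,d)\ne-\infty$. Then $|q|\le F^k$. Moreover, $M(q)$ is cut out of an affine space of dimension $D$ by at most $F$ inequalities.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:upper}.

\subsection{Lower Bounds}

The building block is a polynomial with few terms that acquires many terms when some of its variables are minimized out. For a positive integer $N$ let
$$\varphi_N(u)=\bigvee_{i=0}^N(2iu-i^2).$$
This function is nonnegative and $2N$-Lipschitz. On $[0,N]$ it equals $u^2-\dist(u,\Z)^2$.

\begin{proposition}
\label{shadow}
Let $\rho\ge1$ and $1\le e\le s$ be integers. There are tropical polynomials $g(u,y)$ on $\R^e\times\R^{2s-1-e}$ and $\psi(u)$ on $\R^e$, a bounded open box $U\subset\R^e$, and a bounded map $Y:U\to\R^{2s-1-e}$, such that:
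\begin{itemize}
\item[(i)] $|g|\le s(\rho+1)$;
\item[(ii)] $g(u,y)\ge\psi(u)$ for all $u,y$, and $g(u,Y(u))=\psi(u)$ for $u\in U$;
\item[(iii)] at least $\rho^s$ terms of $\psi$ are visible in $U$.
\end{itemize}
For $e=1$ we may take $\psi=\varphi_N$ and $U=(0,N)$, where $N=\rho^s$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:shadow}.

\begin{remark}
The case $e=1$ is a functional form of the theorem of Amenta and Ziegler on polytopes with maximal planar shadows \cite{AZ}. Projections of deformed products to higher dimensions are studied in \cite{SZ}. Our explicit proof folds a parabola, an idea related to the constructions in \cite{BN,Yar}. We need $e>1$ for divisors with fewer than $s$ terms.
\end{remark}

We combine $\kappa$ blocks so that their sizes add in the dividend and multiply in the quotient. The blocks are placed near skew subspaces, as in the Cayley trick \cite{HRS}, and each term of the divisor selects one of them. In the first construction, the auxiliary variables $y$ of each block are compressed into the directions occupied by the other blocks, so the dimension does not grow. In the second, one block serves all $\kappa$ subspaces, so the dividend hardly grows.

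\begin{proposition}
\label{lower}
Let $s,\kappa,\rho$ be positive integers.
\begin{itemize}
\item[(a)] If $2\le\kappa\le s$ and $n=2s-1$, then
$T\big(n,\ \kappa(s(\rho+1)+n^2),\ \kappa\big)\ge\rho^{s\kappa}$.
\item[(b)] $T\big(2s+2\kappa-2,\ s(\rho+1)+4\kappa+1,\ \kappa+1\big)\ge\rho^{s\kappa}$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:lower}.

\section{Exact Algorithms for Tropical Division}
\label{sec:alg}

\subsection{The Remainder in Polynomial Time}

By Theorem \ref{main}, a method that first lists the quotient cannot find the remainder in polynomial time. This step can be avoided. Let $c_1,\dots,c_m$ be the essential terms of $p$, and let $v_1,\dots,v_k$ be the distinct terms of $d$. Call $c_i$ \emph{covered} if there is an index $j=j(i)$ such that
\begin{equation}
c_i-v_j+v_l\in M(p),\qquad l=1,\dots,k .
\label{cover}
\end{equation}
Define
$$q_{\min}=\bigvee_{c_i\text{ covered}}(c_i-v_{j(i)}),\qquad r=\bigvee_{c_i\text{ not covered}}c_i .$$

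\begin{proposition}
\label{rem}
The index $j(i)$ is unique, and:
\begin{itemize}
\item[(a)] $r=R(p,d)$.
\item[(b)] A tropical polynomial $\tilde q$ satisfies $p=(\tilde q+d)\vee r$ if and only if $q_{\min}\le\tilde q\le Q(p,d)$. In that case every $c_i-v_{j(i)}$ is a term of $\tilde q$.
\item[(c)] $|q_{\min}|+|r|\le|p|$. For rational input, $q_{\min}$ and $r$ can be computed in polynomial time, with the dimension part of the input.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:rem}.

\begin{remark}
Matching terms of $p$ with shifted terms of $d$ is the idea behind the divisibility test of \cite{Gri} and the division of \cite{SM}, both of which run over integer exponent vectors. Proposition \ref{rem} extends it to the remainder of \cite{KM}, and tries only $mk$ shifts.
\end{remark}

\begin{example}
Take $p=\max(-2x-1,\,1,\,x+1,\,3x-3)$ and $d=\max(x,\,2x-1)$, as in \cite[Example 1]{KM}. Only $x+1$ is not covered. Thus $r=x+1$ and $q_{\min}=\max(-3x-1,\,1-x,\,x-2)$. The quotient has the further term $1-x/2$, which is not needed in \eqref{identity}. Unlike the quotient, $q_{\min}$ always has integer coefficients when $p$ and $d$ do.
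\end{example}

\subsection{The Quotient in Fixed Dimension}

The standard inequality description of a Minkowski difference leads to the following procedure.
\begin{enumerate}
\item Compute the facets and the affine hull of $M(p)$, and write them as inequalities $\xi^T\alpha\le\beta$.
\item Replace each right-hand side $\beta$ by $\beta-\max_j\xi^Tv_j$.
\item Return the vertices of the new system as the terms of $q$. If the system is infeasible, return $-\infty$.
\end{enumerate}

\begin{proposition}
\label{fixed}
Fix $n$ and put $s=\lceil n/2\rceil$. The procedure computes $Q(p,d)$ with $O(m\log m+km^s+m^{s^2})$ arithmetic operations and comparisons. For $n\ge3$ and $s\le k\le m^{s^2-s}$, this is optimal in the worst case.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:rem}.

\section{Composite Polynomials and Hardness}
\label{sec:hard}

Following \cite{KM}, a tropical polynomial given as a sum of other tropical polynomials is called \emph{composite}. An example is a ReLU layer with positive output weights. Every composite polynomial is the quotient of a short polynomial by a single ReLU.

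\begin{proposition}
\label{comp}
Let $\psi=f_1+\dots+f_N$, where the $f_l\neq-\infty$ are tropical polynomials on $\R^n$. There is a tropical polynomial $p(u,z,w)$ on $\R^n\times\R^{N-1}\times\R$ with $|p|\le2n+\sum_l|f_l|$ and $Q(p,w\vee0)=\psi(u)$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:hard}.

The same construction shows that output size is not the only obstacle to computing the quotient.

\begin{proposition}
\label{hard}
Let the coefficients be rational and the dimension part of the input.
\begin{itemize}
\item[(a)] Given $p,d,q_0$, deciding whether $q_0=Q(p,d)$ is coNP-complete.
\item[(b)] Computing $|Q(p,d)|$ is \#P-hard.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, no algorithm lists the essential terms of $Q(p,d)$ in time polynomial in the combined size of input and output.
\end{itemize}
All three statements hold for $d=w\vee0$ and integer coefficients of polynomial magnitude.
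\end{proposition}
\textit{Proof:} See Appendix \ref{app:hard}.

\begin{remark}
Parts (a) and (c) are analogs of Tiwary's theorem \cite{Tiw}. Here the two polyhedra in \eqref{Mq} are translates of each other, and the reduction is directly from maximum cut.
\end{remark}

\section{Conclusion}

We found the worst-case size of the tropical quotient, up to a constant factor in each fixed dimension and up to a constant factor in the exponent in general. The division identity itself is cheap, since $q_{\min}$ and the remainder are no longer than the dividend and can be computed in polynomial time. The growth and the hardness come entirely from requiring the quotient to be maximal. This supports limiting the number of terms of the quotient in advance, as the approximate methods of \cite{KM} do.

Two questions remain open. We have not found the best constants in Theorem \ref{main}(b). Also, our extremal examples use coefficients of very different magnitudes, and quotients may be much smaller for bounded integer or random coefficients.

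\appendices

\section{Proof of Proposition \ref{upper}}
\label{app:upper}

To a vertex $\alpha$ of $M(q)$ assign the tuple $(G_1,\dots,G_k)$, where $G_j$ is the face of $M(p)$ that contains $\alpha+v_j$ in its relative interior. Suppose that a vertex $\alpha'\ne\alpha$ has the same tuple. Then $\alpha\pm\varepsilon(\alpha'-\alpha)+v_j\in G_j$ for all $j$ and all small $\varepsilon>0$. By \eqref{Mq} both points $\alpha\pm\varepsilon(\alpha'-\alpha)$ lie in $M(q)$, which is impossible for a vertex. The assignment is therefore injective, and $|q|\le F^k$.

The affine hulls of the sets $M(p)-v_j$ are translates of each other and have a common point, so they coincide. Inside this space, each facet of $M(p)$ contributes $k$ parallel inequalities to \eqref{Mq}, and only the tightest is needed. \hfill$\square$

\section{Three Auxiliary Lemmas}

The first lemma turns a sum into a maximum.

\begin{lemma}
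\label{sum}
For tropical polynomials $f_1,\dots,f_N\ne-\infty$, put $z_0=z_N=0$ and
$$g(u,z_1,\dots,z_{N-1})=\bigvee_{l=1}^N\big(Nf_l(u)+z_{l-1}-z_l\big).$$
Then $|g|\le\sum_l|f_l|$ and $\min_zg(u,z)=\sum_lf_l(u)$. The minimum is attained at a point that depends continuously on $u$.
\end{lemma}
\textit{Proof:} The $N$ expressions in the maximum have average $S=\sum_lf_l(u)$, so $g\ge S$. All of them equal $S$ when $z_l=\sum_{i\le l}(Nf_i(u)-S)$. \hfill$\square$

The second lemma eliminates variables at the cost of one more term in the divisor.

\begin{lemma}
\label{elim}
Let $p(x,y)$, $d(x,y)$, $h(x)$ be tropical polynomials other than $-\infty$, and let $w$ be a new scalar variable. Put
$$p'=(p+w)\vee h,\qquad d'=(d+w)\vee0 .$$
Then $Q(p',d')$ is the largest tropical polynomial $q(x)$, in $x$ alone, such that $q(x)\le h(x)$ and $q(x)\le(p-d)(x,y)$ for all $x,y$.
\end{lemma}
\textit{Proof:} We have $\min(p-d,h)\le p'-d'\le\max(p-d,h)$. By the first inequality, every $q$ with the two stated properties lies below $q'=Q(p',d')$. It remains to show that $q'$ depends only on $x$ and has these properties. We may assume $q'\ne-\infty$.

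A convex function that is bounded above on a line is constant on it. By the second inequality, $q'$ is therefore independent of $w$. For fixed $(x,y)$, the function $p'-d'$ equals $p-d$ for large $w$, and equals $h$ for large $-w$. Hence $q'\le p-d$ and $q'\le h$. The last inequality shows that $q'$ is also independent of $y$. \hfill$\square$

The third lemma says that visible terms survive approximation.

\begin{lemma}
\label{stable}
Let $\Phi$ be a tropical polynomial with at least $J$ terms visible in an open convex set $\Omega$. Let $q_\delta$ be tropical polynomials such that, as $\delta\downarrow0$:
\begin{itemize}
\item[(i)] $q_\delta\ge\Phi-\eta_\delta$, for constants $\eta_\delta\to0$;
\item[(ii)] every $x\in\Omega$ is the limit of points $x_\delta$ with $q_\delta(x_\delta)\le\Phi(x)$.
\end{itemize}
Then $|q_\delta|\ge J$ for all small $\delta$.
\end{lemma}
\textit{Proof:} Fix $x\in\Omega$ and a full-dimensional simplex in $\Omega$, with vertices $x^i$, such that $x=\sum_i\theta_ix^i$ is an interior point. For small $\delta$, the point $x$ is a convex combination of the points $x^i_\delta$, with weights tending to the $\theta_i$. Convexity and (ii) give $\limsup q_\delta(x)\le\sum_i\theta_i\Phi(x^i)$. Shrinking the simplex and using (i), we obtain $q_\delta(x)\to\Phi(x)$.

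Now choose $x_1,\dots,x_J\in\Omega$ near which $\Phi$ coincides with $J$ different terms. No term of $\Phi$ attains the maximum at two of these points. Considering a term that attains it at their midpoint, we get
$$\Phi\Big(\frac{x_i+x_j}2\Big)<\frac{\Phi(x_i)+\Phi(x_j)}2,\qquad i\ne j .$$
For small $\delta$ these finitely many strict inequalities also hold for $q_\delta$. Then no term of $q_\delta$ attains the maximum at two of the points, and so $|q_\delta|\ge J$. \hfill$\square$

\section{Proof of Proposition \ref{shadow}}
\label{app:shadow}

Let $\epsilon_i\in\{0,1\}$ be the parity of $i$. For a positive integer $B$, define $H_B(u,w)=\bigvee_{i=0}^\rho\ell_i(u,w)$, where
\begin{align}
\ell_i(u,w)&=2iBu-i^2B^2+\epsilon_i(B^2-2Bw)\nonumber\\
&=u^2-w^2-(u-iB)^2+(w-\epsilon_iB)^2 .
\label{sq}
\end{align}
We claim that, for all real $u$ and $w$,
\begin{equation}
H_B(u,w)+\varphi_B(w)\ge\varphi_{\rho B}(u),
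\label{fold}
\end{equation}
with equality when $u\in[0,\rho B]$ and $w=\dist(u,2B\Z)$.

Every integer $\mu\in[0,\rho B]$ can be written as $\mu=iB+\sigma j$, where $i$ is even, $\sigma=\pm1$, both $i$ and $i+\sigma$ lie in $\{0,\dots,\rho\}$, and $j\in\{0,\dots,B\}$. With $\theta=j/B$, expansion gives
$$(1-\theta)\ell_i+\theta\ell_{i+\sigma}+(2jw-j^2)=2\mu u-\mu^2 .$$
The left side is at most $H_B(u,w)+\varphi_B(w)$, which proves \eqref{fold}.

Now let $u\in[0,\rho B]$ and $w=\dist(u,2B\Z)\in[0,B]$. The distance from $u$ to an even multiple of $B$ is at least $w$, and to an odd multiple at least $B-w$. Thus $H_B(u,w)\le u^2-w^2$ by \eqref{sq}. Since $\dist(w,\Z)=\dist(u,\Z)$, the left side of \eqref{fold} is at most $u^2-\dist(u,\Z)^2=\varphi_{\rho B}(u)$. The claim follows.

Put
$$f_1=\varphi_\rho(u_1),\qquad f_l=H_{\rho^{l-1}}(u_l,u_{l-1}),\quad l=2,\dots,s,$$
and let $g$ be the polynomial that Lemma \ref{sum} associates with $f_1,\dots,f_s$. It has $2s-1$ variables and satisfies (i). Let $t=s-e+1$, and split the variables into $u=(u_t,\dots,u_s)$ and $y=(u_1,\dots,u_{t-1},z_1,\dots,z_{s-1})$. Define
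$$\psi(u)=\varphi_{\rho^t}(u_t)+\sum_{l>t}f_l,\qquad U=\prod_{l=t}^s(0,\rho^l).$$

Repeated use of \eqref{fold} gives $f_1+\dots+f_t\ge\varphi_{\rho^t}(u_t)$, and hence $g\ge\psi$. For $u\in U$, set $u_{l-1}=\dist(u_l,2\rho^{l-1}\Z)$ for $l=t,t-1,\dots,2$, and then choose $z$ as in Lemma \ref{sum}. This gives equality and defines a bounded map $Y$. Thus (ii) holds.

For (iii), note that each term of $\varphi_{\rho^t}$ is the only maximal term at some point of $(0,\rho^t)$. If $w\in(0,B)$, then by \eqref{sq} the term $\ell_i$ is the only maximal term of $H_B$ at $(iB,w)$. By continuity, the same holds at $(u,w)$ for some $u\in(0,\rho B)$. Choosing $u_t,\dots,u_s$ in this order, we can therefore make any prescribed term of each summand of $\psi$ the only maximal one, at a point of $U$. The sum of the prescribed terms is then visible in $U$.

Different choices give different sums: the coefficient of $u_s$ determines the last choice, the coefficient of $u_{s-1}$ then determines the previous one, and so on. The number of choices is $(\rho^t+1)(\rho+1)^{s-t}\ge\rho^s$. \hfill$\square$

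\section{Proof of Proposition \ref{lower}}
\label{app:lower}

Both parts approximate the same kind of target. Given $e_1,\dots,e_\kappa\in\{1,\dots,s\}$, let $g_t,\psi_t,U_t,Y_t$ be supplied by Proposition \ref{shadow} with $e=e_t$. Write $\psi_t(u)=\bigvee_i(a_{t,i}^Tu+b_{t,i})$. Consider the affine space
$$X=\Big\{(u^1,\dots,u^\kappa,\lambda):\ u^t\in\R^{e_t},\ \lambda\in\R^\kappa,\ \sum_t\lambda_t=1\Big\},$$
of dimension $\sum_t(e_t+1)-1$. We identify it with a Euclidean space by dropping $\lambda_\kappa$. Define
$$\Phi=\sum_{t=1}^\kappa\bigvee_i\big(a_{t,i}^Tu^t+b_{t,i}\lambda_t\big),\qquad
\Omega=\{x\in X:\ \lambda_t>0\text{ and }u^t/\lambda_t\in U_t\text{ for all }t\}.$$
The set $\Omega$ is open and convex. Let $\sigma_t(\zeta)\in X$ be the point with $u^t=\zeta$, $\lambda_t=1$ and all other entries zero. For $x\in\Omega$ and $\zeta^t=u^t/\lambda_t$ we have
\begin{equation}
x=\sum_t\lambda_t\sigma_t(\zeta^t),\qquad\Phi(x)=\sum_t\lambda_t\psi_t(\zeta^t).
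\label{cayley}
\end{equation}
The points $\zeta^t\in U_t$ can be chosen independently. So each choice of one term of $\psi_t$ visible in $U_t$, for every $t$, gives a term of $\Phi$ visible in $\Omega$. Composing this term with $\sigma_t$ recovers the $t$-th choice. Hence at least $\rho^{s\kappa}$ terms of $\Phi$ are visible in $\Omega$. It remains to construct quotients that satisfy the hypotheses of Lemma \ref{stable}.

\medskip
(a) Since $2\kappa\le2s\le\kappa(s+1)$, we can choose the $e_t$ with $\sum_t(e_t+1)=2s$. Then $\dim X=n$. Let $y^t$ be the list of all $u^l$ and $\lambda_l$ with $l\ne t$. It has $2s-1-e_t$ entries, and for each $t$ the pair $(u^t,y^t)$ is a system of affine coordinates on $X$. In these coordinates $\sigma_t(\zeta)=(\zeta,0)$, and $\Phi(\sigma_t(\zeta))=\psi_t(\zeta)$. Since $\Phi$ is Lipschitz, there is $C>0$ with
\begin{equation}
\Phi(x)\le\psi_t(u^t)+C\|y^t\|\qquad\text{for all }x\in X\text{ and all }t.
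\label{lip}
\end{equation}

We first make each block grow in $y$. Choose $A>0$ such that $\psi_t(u)\le A+A\|u\|$ for all $u$ and $t$, and put
$$\tilde g_t(u,y)=g_t(u,y)\vee\big(A+A\|u\|+\|y\|-S\big).$$
This adds at most $4e_t(n-e_t)\le n^2$ terms. Since $U_t$ and $Y_t$ are bounded, we can take $S>0$ so large that $\tilde g_t(u,Y_t(u))=\psi_t(u)$ for all $t$ and all $u\in U_t$. Moreover,
\begin{equation}
\tilde g_t(u,y)\ge\psi_t(u)+\max(0,\|y\|-S)\qquad\text{for all }u,y.
\label{coer}
\end{equation}

For $0<\delta\le1/C$, and $L>0$ to be chosen, define
$$G_t(x)=\tilde g_t(u^t,y^t/\delta),\qquad p=\bigvee_{t=1}^\kappa(G_t+L\lambda_t),\qquad d=\bigvee_{t=1}^\kappa L\lambda_t ,$$
and let $q_\delta=Q(p,d)$. Then $|p|\le\kappa(s(\rho+1)+n^2)$ and $|d|\le\kappa$. By \eqref{coer} and \eqref{lip},
$$G_t\ge\psi_t(u^t)+\delta^{-1}\max(0,\|y^t\|-\delta S)\ge\psi_t(u^t)+C(\|y^t\|-\delta S)\ge\Phi-CS\delta .$$
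Since $p-d\ge\min_tG_t$, the maximality of the quotient gives $q_\delta\ge\Phi-CS\delta$, whatever the value of $L$. This is hypothesis (i).

For $\zeta\in U_t$, let $\sigma_t^\delta(\zeta)$ be the point with $(u^t,y^t)=(\zeta,\delta Y_t(\zeta))$. These points form a bounded set. For small $\delta$ they satisfy $\lambda_t-\lambda_l\ge1/2$ for all $l\ne t$. We can therefore choose $L=L(\delta)$ so large that, for all $t$ and $\zeta\in U_t$, the index $t$ attains the maximum in both $p$ and $d$ at $\sigma_t^\delta(\zeta)$. Then
$$q_\delta(\sigma_t^\delta(\zeta))\le(p-d)(\sigma_t^\delta(\zeta))=\tilde g_t(\zeta,Y_t(\zeta))=\psi_t(\zeta).$$
Given $x\in\Omega$, written as in \eqref{cayley}, put $x_\delta=\sum_t\lambda_t\sigma_t^\delta(\zeta^t)$. Then $x_\delta\to x$, and convexity gives $q_\delta(x_\delta)\le\Phi(x)$. This is hypothesis (ii). Lemma \ref{stable} yields $|q_\delta|\ge\rho^{s\kappa}$ for small $\delta$.

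\medskip
(b) Take every $e_t=1$, with the same $g$ and $Y$ for all $t$. Then $\dim X=2\kappa-1$, $\psi_t=\varphi_N$ and $U_t=(0,N)$, where $N=\rho^s$. Put
$$\bar u=\sum_tu^t,\qquad\omega=\bigvee_t\big((-u^t)\vee(u^t-N\lambda_t)\big),\qquad\omega_+=\omega\vee0,\qquad d=3N^2\bigvee_t(\lambda_t-1).$$
We have $\Omega=\{\omega<0\}$, and its closure $K=\{\omega\le0\}$ is compact.

We first note that a Lipschitz function on $X$ that is nonpositive on $K$ is bounded above by a constant multiple of $\omega_+$. Indeed, fix $x_0\in\Omega$ and let $\gamma=-\omega(x_0)$. For $x\notin K$, the point $x'=(\gamma x+\omega(x)x_0)/(\gamma+\omega(x))$ lies in $K$, because $\omega$ is convex. Also $x-x'=\gamma^{-1}\omega(x)(x'-x_0)$. Thus $\dist(x,K)\le\gamma^{-1}\operatorname{diam}(K)\,\omega(x)$, as required.

Let $x\in\Omega$, and let $\lambda_l$ be the largest of its weights in \eqref{cayley}. Then $|\bar u-\zeta^l|\le N(1-\lambda_l)$. Since $\varphi_N$ is $2N$-Lipschitz and maps $[0,N]$ into $[0,N^2]$,
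$$\Phi(x)\le\varphi_N(\zeta^l)+N^2(1-\lambda_l)\le\varphi_N(\bar u)+3N^2(1-\lambda_l)=\varphi_N(\bar u)-d(x).$$
By continuity this holds on $K$, where also $\Phi\le N^2$ and $d\le0$. So there is $C>0$ such that, on all of $X$,
\begin{equation}
\Phi+d\le\varphi_N(\bar u)+C\omega_+,\qquad\Phi+d\le N^2+C\omega_+,\qquad\Phi\le N^2+C\omega_+ .
\label{three}
\end{equation}

For $0<\delta<1$ and $y\in\R^{2s-2}$ define
$$p(x,y)=g(\bar u,y)\vee\frac C\delta\,\omega(x),\qquad h(x)=N^2+C\omega_+(x).$$
As $g\ge\varphi_N\ge0$, the polynomial $p$ dominates both $\varphi_N(\bar u)$ and $C\omega_+/\delta$. Averaging these two bounds, and then the first two inequalities of \eqref{three}, with weights $1-\delta$ and $\delta$, we get
$$p\ge(1-\delta)\varphi_N(\bar u)+C\omega_+\ge\Phi+d-\delta N^2 .$$
The third inequality of \eqref{three} says that $h\ge\Phi$.

Form $p',d'$ from $p,d,h$ as in Lemma \ref{elim}, and let $q_\delta=Q(p',d')$. By that lemma, $q_\delta$ is a function on $X$, and $q_\delta\ge\Phi-\delta N^2$. For $\zeta\in(0,N)$, at the point $(\sigma_t(\zeta),Y(\zeta))$ we have $\omega\le0$, $p=\varphi_N(\zeta)$ and $d=0$. Hence $q_\delta(\sigma_t(\zeta))\le\varphi_N(\zeta)$. By \eqref{cayley} and convexity, $q_\delta\le\Phi$ on $\Omega$. Lemma \ref{stable}, with $x_\delta=x$, gives $|q_\delta|\ge\rho^{s\kappa}$ for small $\delta$.

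Finally, $p'$ and $d'$ have $(2\kappa-1)+(2s-2)+1$ variables, $|p'|\le s(\rho+1)+2\kappa+(2\kappa+1)$, and $|d'|\le\kappa+1$. \hfill$\square$

\section{Proofs of Theorem \ref{main} and Corollary \ref{poly}}
\label{app:main}

\textit{Upper bounds.} Let $q=Q(p,d)\ne-\infty$, and let $D,F$ be as in Proposition \ref{upper}. By \eqref{Mp}, $M(p)$ is generated by at most $m$ points and one ray, so $D\le\min(n+1,m)\le\nu+1$. Its homogenization is a pointed cone of dimension $D+1$ with at most $m+1$ generators. This is a cone over a $D$-polytope with at most $m+1$ vertices, and distinct nonempty faces of $M(p)$ give distinct faces of the cone.

Since $\lfloor D/2\rfloor\le s$, the Upper Bound Theorem gives $F=O(m^s)$ for fixed $n$. The first part of Proposition \ref{upper} then gives $|q|=O(m^{sk})$. One more inequality makes $M(q)$ bounded without removing any vertex. So the second part and the Upper Bound Theorem give $|q|=O(F^s)=O(m^{s^2})$. Using the first estimate for $k\le s$ and the second otherwise, we obtain the upper bound in (a), with a constant independent of $k$.

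A face of the cone is determined by its linear span, and hence by at most $D+1\le3\nu$ generators. Therefore
$$F\le\sum_{i\le3\nu}\binom{3m}i\le(3m/\nu)^{3\nu}\le(2m/\nu)^{6\nu}.$$
A vertex of $M(q)$ is determined by $D\le2\nu$ tight inequalities. Proposition \ref{upper} thus gives $|q|\le F^{\min(k,2\nu)}$, and so $\log|q|\le12\Lambda$.

\textit{Lower bound in (a).} For $s=1$ use $T(n,m,k)\ge T(n,m,1)=m$. For $s\ge2$, monotonicity allows us to assume $n=2s-1$. Put $\kappa=\min(k,s)$ and $\rho=\lfloor m/(2s^2)\rfloor$. If $m\ge2s(s+n^2)$, then $\rho\ge m/(4s^2)$ and $\kappa(s(\rho+1)+n^2)\le m$. Proposition \ref{lower}(a) gives $T(n,m,k)\ge(m/(4s^2))^{s\kappa}$. The finitely many smaller values of $m$ are absorbed in $A_n$.

\textit{Lower bound in (b).} If $\nu<16$, then $\Lambda\le225\log(2m)\le450\log m$, and $T(n,m,k)\ge m$ suffices. Otherwise apply Proposition \ref{lower}(b), now with the parameters
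$$s=\lfloor\nu/16\rfloor,\qquad\kappa=\min(k-1,s),\qquad\rho=\lfloor m/(2s)\rfloor .$$
The dimension is at most $4s\le n$. The dividend has at most $m/2+6s\le m$ terms, and the divisor at most $k$. Moreover, $s\ge\nu/32$, $\kappa\ge\min(k,\nu)/32$ and $\rho\ge\lfloor8m/\nu\rfloor\ge2m/\nu$. Hence $\log T(n,m,k)\ge s\kappa\log\rho\ge2^{-10}\Lambda$.

All constants in Appendix \ref{app:lower} can be chosen rational. Since $Q(\gamma p,\gamma d)=\gamma Q(p,d)$ for $\gamma>0$, clearing denominators gives examples with integer coefficients. \hfill$\square$

\medskip
\textit{Proof of the corollary.} The set $P\ominus P'$ is the intersection of the translates $P-v$ over the vertices $v$ of $P'$. The proofs of Proposition \ref{upper} and of the upper bound in (a) therefore apply with $P$ in place of $M(p)$.

For the lower bound, take an extremal pair $p,d$ in $n=D-1$ variables with $|p|\le m/2$ and $|d|\le k$, and let $q=Q(p,d)$. Let $P$ be the convex hull of the points $c_i$ and $c_i-\tau$, and let $P'=\conv\{v_j\}$. Then $P\ominus P'\subset M(q)$. For large $\tau$, the polytope $P$ contains the finitely many points $\alpha+v_j$ with $\alpha$ a vertex of $M(q)$. Each such $\alpha$ then lies in $P\ominus P'$, and is a vertex of it. \hfill$\square$

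\section{Proofs of Propositions \ref{rem} and \ref{fixed}}
\label{app:rem}

\textit{Proposition \ref{rem}.} Let $q=Q(p,d)$, and let $W_i$ be the nonempty open set on which $c_i$ exceeds all other essential terms of $p$. Condition \eqref{cover} says that $c_i-v_j+d\le p$, that is, $c_i-v_j\le q$. It implies $d\le v_j$ on $W_i$, and hence $d=v_j$ there. This determines $j$. It also follows that $q_{\min}\le q$.

We use the following observation. Suppose that $\tilde q+d\le p$, with equality at some $x\in W_i$. Let $\alpha$ and $v_j$ be terms of $\tilde q$ and $d$ that are maximal at $x$. The affine function $c_i-\alpha-v_j$ is nonnegative on $W_i$ and vanishes at $x$, so it is zero. Thus $c_i$ is covered, and $\alpha=c_i-v_{j(i)}$ is a term of $\tilde q$.

If $q_{\min}\le\tilde q\le q$, then $(\tilde q+d)\vee r$ is at most $p$ and at least every $c_i$. Hence it equals $p$. In particular, \eqref{identity} holds.

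Suppose that $p=(q+d)\vee\tilde r$ and that $c_i$ is not covered. By the observation, $q+d<p$ on $W_i$. Then $\tilde r=c_i$ on $W_i$, and $\tilde r\ge c_i$ everywhere by convexity. So $\tilde r\ge r$, which proves (a).

Suppose next that $p=(\tilde q+d)\vee r$. Then $\tilde q\le q$. If $c_i$ is covered, then $r<p$ on $W_i$, so $\tilde q+d=p$ there. By the observation, $c_i-v_{j(i)}$ is a term of $\tilde q$. Hence $\tilde q\ge q_{\min}$, which completes (b).

Each $c_i$ contributes one term, either to $q_{\min}$ or to $r$. By \eqref{Mp}, membership in $M(p)$ is a linear feasibility problem of polynomial size. One problem of this type per input term removes the inessential terms, and at most $mk^2$ more decide \eqref{cover} for all $i,j$. This proves (c). \hfill$\square$

\medskip
\textit{Proposition \ref{fixed}.} By \eqref{Mq}, the system produced in Step 2 describes $M(q)$, so the output is correct. In fixed dimension $D$, the convex hull of $N$ points, or dually the intersection of $N$ halfspaces, can be computed with $O(N\log N+N^{\lfloor D/2\rfloor})$ operations \cite{Cha}. After homogenization, Step 1 thus costs $O(m\log m+m^s)$ and returns $O(m^s)$ inequalities. Step 2 costs $O(km^s)$, and Step 3 costs $O(m^s\log m+m^{s^2})$. The sum is within the stated bound. In the stated range of $n$ and $k$ it is $O(m^{s^2})$, and by Theorem \ref{main}(a) the output can have $\Omega(m^{s^2})$ terms. \hfill$\square$

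\section{Proofs of Propositions \ref{comp} and \ref{hard}}
\label{app:hard}

\textit{Proposition \ref{comp}.} Take $g$ from Lemma \ref{sum}, and $h=A+A\|u\|$ with $A$ so large that $h\ge\psi$. Put $p=(g+w)\vee h$. By Lemma \ref{elim}, applied to $g$, $0$ and $h$, the quotient $Q(p,w\vee0)$ is the largest tropical polynomial in $u$ that lies below $h$ and below $\min_zg=\psi$. This is $\psi$. \hfill$\square$

\medskip
\textit{Proposition \ref{hard}.} Consider a simple graph on $\{1,\dots,n\}$ with edge set $E$ of size $N\ge1$. Put
$$\psi(u)=\sum_{\{i,j\}\in E}\big((u_i-u_j)\vee(u_j-u_i)\big),\qquad h(u)=2N\|u\|\ge\psi(u),$$
and let $g$ be obtained from the summands of $\psi$ by Lemma \ref{sum}.

(a) For an integer $1\le\beta\le N$, let $q_0=2\beta\|u\|$ and $p=((g\vee q_0)+w)\vee h$. The polynomial $p$ has at most $2N+4n$ terms, with integer coefficients of absolute value at most $2N$. By Lemma \ref{elim}, $Q(p,w\vee0)=\psi\vee q_0$.

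The function $\psi$ is convex and positively homogeneous. Its maximum on $[-1,1]^n$ is attained at a sign vector, and equals twice the size of a maximum cut. Hence $Q(p,w\vee0)=q_0$ if and only if no cut has more than $\beta$ edges. Deciding this is coNP-hard \cite{GJS}.

For membership in coNP, let $p,d,q_0$ be arbitrary and $q=Q(p,d)$. If $q_0\ne q$, then some term of $q_0$ lies outside $M(q)$, or some vertex of $M(q)$ lies outside $M(q_0)$. In both cases there is a point that belongs to exactly one of the two polyhedra, and this can be checked by linear programming, using \eqref{Mp} and \eqref{Mq}. It remains to bound the bit size of a vertex of $M(q)$. This polyhedron is the projection to $\alpha$ of the pointed polyhedron
$$\Big\{(\alpha,\mu,\tau):\ \alpha+v_j=\sum_i\mu_{ji}c_i-\tau_j\text{ and }\sum_i\mu_{ji}=1\text{ for all }j,\quad\mu,\tau\ge0\Big\}.$$
Each vertex of $M(q)$ is the image of a vertex of this system, and so has polynomial bit size.

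(b) By Lemma \ref{elim}, $Q((g+w)\vee h,w\vee0)=\psi$. The essential terms of $\psi$ correspond to the regions of the arrangement of hyperplanes $u_i=u_j$, $\{i,j\}\in E$. These regions correspond to the acyclic orientations of the graph, and counting acyclic orientations is \#P-hard \cite{Lin}.

(c) Suppose that such an algorithm exists. Run it on the instance of part (a), for the polynomial number of steps that its time bound allows when the output is $q_0$. The quotient equals $q_0$ exactly when the algorithm halts within this time and lists the $2n$ terms of $q_0$. This decides maximum cut in polynomial time. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MS} D. Maclagan and B. Sturmfels, \emph{Introduction to Tropical Geometry}. American Mathematical Society, 2015.
\bibitem{ZNL} L. Zhang, G. Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc. ICML}, 2018.
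\bibitem{MCT} P. Maragos, V. Charisopoulos, and E. Theodosis, ``Tropical geometry and machine learning,'' \emph{Proc. IEEE}, vol. 109, 2021.
\bibitem{MRZ} G. Mont\'ufar, Y. Ren, and L. Zhang, ``Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums,'' arXiv:2104.08135.
\bibitem{TW} N. M. Tran and J. Wang, ``Minimal representations of tropical rational functions,'' arXiv:2205.05647.
\bibitem{Gri} D. Grigoriev, ``Tropical Newton--Puiseux polynomials,'' arXiv:1704.03842.
\bibitem{SM} G. Smyrnis and P. Maragos, ``Tropical polynomial division and neural networks,'' arXiv:1911.12922.
\bibitem{KM} I. Kordonis and P. Maragos, ``Revisiting tropical polynomial division: Theory, algorithms and application to neural networks,'' arXiv:2306.15157.
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{KT} M. I. Karavelas and E. Tzanaki, ``The maximum number of faces of the Minkowski sum of two convex polytopes,'' arXiv:1106.6254.
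\bibitem{CDF} M. Conforti, M. Di Summa, and Y. Faenza, ``Balas formulation for the union of polytopes is optimal,'' arXiv:1711.00891.
\bibitem{QL} Y. Qu and J. Lee, ``On disjunction convex hulls by lifting,'' arXiv:2407.15244.
\bibitem{Tiw} H. R. Tiwary, ``On the hardness of computing intersection, union and Minkowski sum of polytopes,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
\bibitem{McM} P. McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol. 17, 1970.
\bibitem{AZ} N. Amenta and G. M. Ziegler, ``Deformed products and maximal shadows of polytopes,'' \emph{Contemp. Math.}, vol. 223, 1999.
\bibitem{SZ} R. Sanyal and G. M. Ziegler, ``Construction and analysis of projected deformed products,'' \emph{Discrete Comput. Geom.}, vol. 43, 2010.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, 2001.
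\bibitem{Yar} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, 2017.
\bibitem{HRS} B. Huber, J. Rambau, and F. Santos, ``The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings,'' \emph{J. Eur. Math. Soc.}, vol. 2, 2000.
\bibitem{Cha} B. Chazelle, ``An optimal convex hull algorithm in any fixed dimension,'' \emph{Discrete Comput. Geom.}, vol. 10, 1993.
\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, 1976.
\bibitem{Lin} N. Linial, ``Hard enumeration problems in geometry and combinatorics,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 7, 1986.
\end{thebibliography}

\end{document}
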